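# A Short Proof of Global Convergence for Inertial Block Proximal Linearised Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial block proximal linearised minimisation (iBPLM) algorithm of Huang, Wu, Cheng, Zeng, Schönlieb and Aviles-Rivero solves non-convex multi-block problems from imaging. Their main theorem gives convergence of the whole sequence of iterates under the Kurdyka–Łojasiewicz (KL) property. We give a short, self-contained proof. One quantity, the energy lost over two consecutive iterations, controls the step, the subgradient, and the difference between energy and objective. The KL inequality for the objective at one cluster point then bounds the steps by a telescoping series. No lifted KL function, uniformisation lemma or recursion between step lengths is needed, and one of the two restrictions on the inertia disappears. Convergence rates and convergence of the plug-and-play variant follow. We also correct a coefficient in the original descent estimate.

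## 1. Introduction

Many models in image restoration couple several unknowns through a smooth term and regularise each unknown separately. In dictionary learning, for instance, the term $\frac12\|DX-Y\|^2$ couples a dictionary $D$ with a sparse code $X$. The general form is

$$
\min_{x=(x_1,\dots,x_p)}\ F(x):=h(x)+\sum_{i=1}^p\theta_i(x_i),\qquad x_i\in\mathbb R^{n_i},
\tag{1.1}
$$

where, throughout, $h$ is continuously differentiable and each $\theta_i$ is proper and lower semicontinuous.

Huang et al. [1] proposed iBPLM for (1.1). It interpolates between Jacobi and Gauss–Seidel updates and adds inertia in every block. Because of the inertia, $F$ need not decrease. Instead, with $d^k:=x^k-x^{k-1}$, one works with the inequality

$$
F(x^{k+1})+\sum_{i=1}^p\frac{\delta_i^k}{2}\|d_i^{k+1}\|^2\le F(x^k)+\sum_{i=1}^p\frac{\xi_i^k}{2}\|d_i^k\|^2 .
\tag{1.2}
$$

The main theorem of [1] supposes that (1.2) holds with

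$$
\xi_i^{k+1}\le C\delta_i^k,\qquad 0<\underline l\le\delta_i^k/2\le\bar l,\qquad 0<C<\underline l/\bar l .
$$

It also supposes that Assumptions 3.3 and 3.4 below hold, that the iterates are bounded, and that $F$ is a KL function. It concludes that $\{x^k\}$ converges.

**Contributions.**

- We prove this theorem directly from the definitions (Lemma 3.8 and Theorems 3.9 and 3.10). No result of [1] and no abstract convergence theorem is used.
- The proof gives more. Any $C<1$ is allowed, $\bar l$ plays no role, and boundedness is replaced by the existence of one cluster point at which $F$ has the KL property.
- We derive (1.2) from the algorithm. Our coefficients agree with those of [1] for Gauss–Seidel updates. For general weights the coefficient $\delta_i^k$ of [1] needs a correction. Our theorem applies to any coefficients for which (1.2) holds.

Section 2 discusses earlier proofs and the ideas we borrow. Section 3 contains the proofs. Section 4 gives three examples that delimit the statements, and section 5 concludes.

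## 2. Related Work

### 2.1. KL Analysis of Descent Methods

Łojasiewicz's length estimate for gradient flows was adapted to discrete methods by Absil, Mahony and Andrews [2]. The standard non-smooth versions are due to Attouch, Bolte and Svaiter [3] and to Bolte, Sabach and Teboulle [4]. Both sum a recursion of the form $2\|d^{k+1}\|\le\|d^k\|+{}$(telescoping term). To keep the KL inequality available, [3] traps the iterates in a ball by induction, while [4] makes the inequality uniform over the cluster set.

### 2.2. Inertia and Lifted Functions

Following iPiano [5], inertial methods are usually analysed through a lifted function $F(x)+\lambda\|x-y\|^2$. The proof in [1] follows that of Hien, Phan and Gillis [6] and applies the abstract result [7, Theorem 2] to such a function. The restriction $C<\underline l/\bar l$ serves to find one $\lambda$ that works for every $k$.

This route also needs the KL property of the lifted function, which [1] asserts without proof. Transfer results of this kind are given by Li and Pong [8], Wang and Wang [9], and Josz, Lai and Li [10].

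### 2.3. Arguments without Lifting

The closest abstract theorem is that of Qian, Tao, Pan and Qi [11] on Zhang–Hager non-monotone descent; see also Kanzow and Lehmann [12]. Our inequality (3.5) can be written as $H_{k+1}\le CH_k+(1-C)F(x^k)$, which is of that type. Our weaker hypotheses could therefore also be reached through their framework. Their proof sums over windows whose length depends on $C$ and runs a joint induction on the position and the partial sums. We borrow from it the use of square roots of energy decrements and a split into two cases. Decrements over several iterations are also used by Jia and Wang [13].

The device of halving the argument of the desingularising function and making it dominate a square root appears in [10]. Yang [14] uses $2\varphi(t/2)+\sqrt t$, with a uniformised KL inequality, for a monotone randomised block method. Up to constants, this is our function $\psi$.

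What we add is the observation that the decrement from $k-1$ to $k+1$ controls all the relevant quantities at $x^k$. One case distinction then handles both the inertia and the dependence of the subgradient on past steps. Table 1 summarises the comparison.

**Table 1.** Ingredients of three routes to global convergence.

| Route | KL property of | Localisation | Summation | Uses $C<\underline l/\bar l$ |
|---|---|---|---|---|
| [1], via [7] | a lifted function | uniformisation | recursion between steps | yes |
| via [11] | $F$ | joint induction | recursion between windows | no |
| This paper | $F$ | truncated distance | direct telescoping | no |

## 3. Proposed Proof

**Notation.** We write $x_{<i}=(x_1,\dots,x_{i-1})$, and define $x_{>i}$, $x_{\ge i}$ and $x_{\ne i}$ likewise. Norms are Euclidean, $\theta(x):=\sum_i\theta_i(x_i)$, and $\operatorname{Prox}_{\gamma f}(z)$ is the set of minimisers of $f+\frac1{2\gamma}\|\cdot-z\|^2$.

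### 3.1. Convergence of iBPLM

**Algorithm 1 (iBPLM [1]).** Fix weights $w_{ij}\in[0,1]$ with $w_{ij}=1$ for $j\ge i$, and start from $x^{-1}=x^0$. For $k=0,1,\dots$ and $i=1,\dots,p$, choose $\alpha_i^k\in[0,1)$ and $\gamma_i^k>0$, and compute

$$
\begin{aligned}
y_i^{k,i}&=\hat x_i^k:=x_i^k+\alpha_i^kd_i^k,\qquad y_j^{k,i}=(1-w_{ij})x_j^{k+1}+w_{ij}x_j^k\quad(j\ne i),\\
x_i^{k+1}&\in\operatorname{Prox}_{\gamma_i^k\theta_i}\big(\hat x_i^k-\gamma_i^k\nabla_ih(y^{k,i})\big).
\end{aligned}
$$

In what follows, $\{x^k\}$ is any infinite sequence generated in this way.

**Definition 3.1 (subdifferentials).** Let $F(x)$ be finite. We write $v\in\hat\partial F(x)$ if $F(u)\ge F(x)+\langle v,u-x\rangle+o(\|u-x\|)$ as $u\to x$. We write $v\in\partial F(x)$ if there are $u^n\to x$ and $v^n\to v$ with $F(u^n)\to F(x)$ and $v^n\in\hat\partial F(u^n)$. The point $x$ is *critical* if $0\in\partial F(x)$.

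**Definition 3.2 (KL property).** Let $\partial F(x^*)\ne\emptyset$. The function $F$ has the *KL property* at $x^*$ if there are $\eta>0$, a neighbourhood $U$ of $x^*$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ such that $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and

$$
\varphi'\big(F(x)-F(x^*)\big)\operatorname{dist}(0,\partial F(x))\ge1
\quad\text{if }x\in U\text{ and }0<F(x)-F(x^*)<\eta .
$$

It is a *KL function* if this holds at every such $x^*$.

The two smoothness assumptions are those of [1].

**Assumption 3.3.** Each map $\nabla_ih(\cdot,x_{\ne i})$ is Lipschitz with a constant $L_i(x_{\ne i})$. We put $L_i^k:=L_i(x_{<i}^{k+1},x_{>i}^k)$.

**Assumption 3.4.** For every bounded set $S$ there is $B>0$ such that, for all $x,z\in S$ and all $i,k$,

$$
\big\|\nabla_ih(x)-\nabla_ih(z)-(x_i-z_i)/\gamma_i^k\big\|\le B\|x-z\| .
\tag{3.1}
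$$

This is the surrogate assumption that [1] takes from [6], with the gradient of the surrogate written out. Fixing $x,z$ with $x_i\ne z_i$ for all $i$ shows that $\Gamma:=\sup_{i,k}1/\gamma_i^k<\infty$. Hence Assumption 3.4 says exactly that $\Gamma<\infty$ and that $\nabla h$ is Lipschitz on bounded sets.

We use two facts about the algorithm. First, the blocks of $x^{k+1}-y^{k,i}$ are $w_{ij}d_j^{k+1}$ for $j\ne i$ and $d_i^{k+1}-\alpha_i^kd_i^k$ for $j=i$. Thus

$$
\|x^{k+1}-y^{k,i}\|\le\|d^{k+1}\|+\|d^k\| .
\tag{3.2}
$$

Second, put $q_i^{k+1}:=(\hat x_i^k-x_i^{k+1})/\gamma_i^k-\nabla_ih(y^{k,i})$. Expanding the square in the definition of the proximal step gives

$$
\theta_i(u_i)\ge\theta_i(x_i^{k+1})+\langle q_i^{k+1},u_i-x_i^{k+1}\rangle-\frac{\|u_i-x_i^{k+1}\|^2}{2\gamma_i^k}
\qquad\text{for all }u_i .
\tag{3.3}
$$

In particular, $F(x^k)$ is finite for $k\ge1$.

The first consequence is (1.2). The computation is the usual one, as in [1, 4]. Let $\Lambda^k\ge0$ satisfy

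$$
\big\|\nabla_ih(x_{<i}^{k+1},\hat x_i^k,x_{>i}^k)-\nabla_ih(y^{k,i})\big\|\le\Lambda^k\sum_{j<i}w_{ij}\|d_j^{k+1}\|\qquad\text{for all }i .
$$

Any Lipschitz constant of $\nabla h$ on a set containing these points will do.

**Proposition 3.5.** *Under Assumption 3.3, inequality (1.2) holds for $k\ge1$ with*

$$
\xi_i^k=\alpha_i^k\Big(L_i^k+\frac1{\gamma_i^k}\Big),\qquad
\delta_i^k=\frac1{\gamma_i^k}-L_i^k-\xi_i^k-\omega_i\Lambda^k,\qquad
\omega_i:=\sum_{j<i}w_{ij}+\sum_{j>i}w_{ji}.
\tag{3.4}
$$

*Proof.* Let $z^i=(x_{<i}^{k+1},x_{\ge i}^k)$. Inequality (3.3) at $u_i=x_i^k$ and the Lipschitz bounds give

$$
\begin{aligned}
\theta_i(x_i^{k+1})-\theta_i(x_i^k)&\le\Big\langle\frac{\alpha_i^k}{\gamma_i^k}d_i^k-\nabla_ih(y^{k,i}),\,d_i^{k+1}\Big\rangle-\frac{\|d_i^{k+1}\|^2}{2\gamma_i^k},\\
h(z^{i+1})-h(z^i)&\le\langle\nabla_ih(z^i),d_i^{k+1}\rangle+\frac{L_i^k}2\|d_i^{k+1}\|^2,\\
\|\nabla_ih(z^i)-\nabla_ih(y^{k,i})\|&\le\alpha_i^kL_i^k\|d_i^k\|+\Lambda^k\sum_{j<i}w_{ij}\|d_j^{k+1}\| .
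\end{aligned}
$$

Add the first two lines, use the third, and sum over $i$. This yields

$$
F(x^{k+1})-F(x^k)\le\sum_i\Big[\frac12\Big(L_i^k-\frac1{\gamma_i^k}\Big)\|d_i^{k+1}\|^2+\xi_i^k\|d_i^k\|\|d_i^{k+1}\|+\Lambda^k\sum_{j<i}w_{ij}\|d_j^{k+1}\|\|d_i^{k+1}\|\Big].
$$

Now apply $ab\le(a^2+b^2)/2$ to each product of norms. ∎

The convergence proof does not depend on the formulae (3.4). It uses only the following condition.

**Assumption 3.6.** There are $C\in(0,1)$, $\underline l>0$ and numbers $\xi_i^k,\delta_i^k$ such that (1.2) holds, $\xi_i^{k+1}\le C\delta_i^k$, and $\delta_i^k\ge2\underline l$, for all $i$ and all $k\ge1$.

**Remark 3.7.** By Proposition 3.5, this can be ensured through the parameters alone. If they and the Lipschitz constants do not depend on $k$, it suffices that

$$
2\alpha_i(1+\gamma_iL_i)+\gamma_i(L_i+\omega_i\Lambda)<1\qquad\text{for all }i .
$$

In [1], the term $\omega_i\Lambda^k$ of (3.4) is replaced by $\big(\sum_{j>i}w_{ji}\big)\max_jL_j^k$. Both terms vanish for Gauss–Seidel weights ($w_{ij}=0$ for $j<i$). For other weights, (1.2) can fail with the coefficient of [1] (Example 4.1). The main theorem of [1] explicitly supposes that its descent proposition holds, so its hypotheses do imply Assumption 3.6.

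Define the energy $H_k$ for $k\ge2$, and its two-step decrement $s_k$ for $k\ge3$, by

$$
A_k:=\sum_i\frac{\delta_i^{k-1}}2\|d_i^k\|^2,\qquad H_k:=F(x^k)+A_k,\qquad s_k:=\sqrt{\frac{H_{k-1}-H_{k+1}}{1-C}} .
$$

Assumption 3.6 gives $H_{k+1}\le F(x^k)+CA_k$ and $A_k\ge\underline l\|d^k\|^2$. Therefore

$$
\underline l\|d^k\|^2\le A_k\le\frac{H_k-H_{k+1}}{1-C}.
\tag{3.5}
$$

In particular, $\{H_k\}$ is non-increasing and $s_k$ is well defined.

**Lemma 3.8.** *Under Assumption 3.6, for $k\ge3$,*

$$
\underline l\big(\|d^{k-1}\|^2+\|d^k\|^2\big)\le s_k^2,\qquad 0\le H_{k-1}-F(x^k)\le s_k^2 .
\tag{3.6}
$$

*If $\{x^k\}$ has a cluster point, then $s_k\to0$, and $H_k$ and $F(x^k)$ have the same finite limit.*

*Proof.* Adding (3.5) for $k-1$ and $k$ gives the first bound. The second follows from (3.5) and the identity $H_{k-1}-F(x^k)=(H_{k-1}-H_k)+A_k$.

If $x^{k_n}\to x^*$, then $\lim H_k\ge\liminf F(x^{k_n})\ge F(x^*)>-\infty$. Hence $s_k\to0$, and (3.6) gives $F(x^k)\to\lim H_k$. ∎

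We next show that $s_k$ also controls the subgradient. This gives subsequential convergence.

**Theorem 3.9.** *Let Assumptions 3.4 and 3.6 hold, and let $x^*$ be a cluster point of $\{x^k\}$. Then $x^*$ is critical, $H_k\downarrow F(x^*)$, and there is $M>0$ such that*

$$
\operatorname{dist}(0,\partial F(x^k))\le Ms_k\qquad\text{whenever }k\ge3\text{ and }\|x^k-x^*\|\le1 .
\tag{3.7}
$$

*Proof.* Summing (3.3) over $i$ gives

$$
\theta(u)\ge\theta(x^k)+\langle q^k,u-x^k\rangle-\frac\Gamma2\|u-x^k\|^2\qquad\text{for all }u .
\tag{3.8}
$$

Hence $v^k:=\nabla h(x^k)+q^k\in\hat\partial F(x^k)\subseteq\partial F(x^k)$. The norm $\|v_i^k\|$ is the left side of (3.1) with $x=x^k$, $z=y^{k-1,i}$ and step size $\gamma_i^{k-1}$. By (3.2) and (3.6),

$$
\|x^k-y^{k-1,i}\|\le\sqrt{2/\underline l}\;s_k\to0 .
$$

For the indices in (3.7), all these points therefore lie in one bounded set. So (3.1) gives $\|v^k\|\le Ms_k$ with $M=B\sqrt{2p/\underline l}$, which proves (3.7).

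Let $x^{k_n}\to x^*$. Then $v^{k_n}\to0$, so $\{q^{k_n}\}$ is bounded. Taking $u=x^*$ in (3.8) gives $\limsup\theta(x^{k_n})\le\theta(x^*)$. With lower semicontinuity, this shows $F(x^{k_n})\to F(x^*)$. Lemma 3.8 now gives $H_k\downarrow F(x^*)$, and Definition 3.1 gives $0\in\partial F(x^*)$. ∎

We can now prove the main result.

**Theorem 3.10 (global convergence).** *Let Assumptions 3.4 and 3.6 hold. If $F$ has the KL property at a cluster point $x^*$ of $\{x^k\}$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k$ converges to the critical point $x^*$.*

A bounded sequence has a cluster point. That point is critical by Theorem 3.9, so a KL function has the KL property there. Thus Theorem 3.10 contains the main theorem of [1].

*Proof.* Take $\eta,U,\varphi$ from Definition 3.2, and put $E_k:=H_k-F(x^*)\downarrow0$. Choose $N\ge2$ with $E_N<\eta$, and $\rho\in(0,1]$ such that $U$ contains the open ball of radius $\rho$ about $x^*$. Set

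$$
K:=\{k>N:\|x^k-x^*\|<\rho\},\qquad \psi(t):=2M\varphi(t/2)+\sqrt{8t}.
$$

On $[0,\eta)$ the function $\psi$ is continuous, increasing and concave, with $\psi(0)=0$. For $t>0$ we have $\psi'(t)=M\varphi'(t/2)+\sqrt{2/t}$.

*(i) The steps that end in the ball have finite total length.* Let $k\in K$ and suppose that $t:=E_{k-1}>0$.

- If $s_k^2\ge t/2$, then $s_k\sqrt{2/t}\ge1$.
- If $s_k^2<t/2$, then (3.6) gives $t/2<F(x^k)-F(x^*)\le t<\eta$. Since $\varphi'$ is non-increasing, the KL inequality at $x^k$ and (3.7) give $Ms_k\varphi'(t/2)\ge1$.

In both cases,

$$
s_k\,\psi'(E_{k-1})\ge1 .
\tag{3.9}
$$

Multiplying by $(1-C)s_k$ and using concavity, we obtain

$$
(1-C)s_k\le\psi'(E_{k-1})(E_{k-1}-E_{k+1})\le\psi(E_{k-1})-\psi(E_{k+1}).
$$

The outer inequality also holds if $E_{k-1}=0$, since both sides then vanish. Its right side is non-negative for every $k>N$, and it telescopes. By (3.6), for $m\ge N$,

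$$
T_m:=\sum_{k\in K,\ k>m}\|d^k\|\le\frac{2\psi(E_m)}{(1-C)\sqrt{\underline l}} .
\tag{3.10}
$$

In particular, $T_m\to0$.

*(ii) All late steps end in the ball.* Let $b_k:=\min\{\|x^k-x^*\|,\rho\}$, and let $k>N$. If $k\in K$, then $b_{k-1}-b_k\le\|d^k\|$. If $k\notin K$, then $b_k=\rho$, so $b_{k-1}-b_k\le0$. Summing gives $b_m\le b_n+T_m$ for $n>m\ge N$.

Since $x^*$ is a cluster point, $\liminf b_n=0$. Therefore $b_m\le T_m\to0$, that is, $x^m\to x^*$. Hence $K$ contains all large $k$, and (3.10) gives finite length. ∎

The same estimates give rates of the kind introduced by Attouch and Bolte [15].

**Corollary 3.11.** *In Theorem 3.10, suppose that $\varphi(t)=ct^{1-\vartheta}$ with $c>0$ and $\vartheta\in[0,1)$. If $\vartheta\le1/2$, then $x^k$ and $F(x^k)$ converge R-linearly. If $\vartheta>1/2$, then*

$$
\|x^k-x^*\|=O\big(k^{-\frac{1-\vartheta}{2\vartheta-1}}\big),\qquad |F(x^k)-F(x^*)|=O\big(k^{-\frac1{2\vartheta-1}}\big).
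$$

*Proof.* If some $E_k$ vanishes, then $\{x^k\}$ is eventually constant by (3.5). Otherwise, let $\mu=\max\{\vartheta,1/2\}$, so that $\psi'(t)=O(t^{-\mu})$ as $t\downarrow0$. By (3.10) and (3.6),

$$
\|x^k-x^*\|=O(E_k^{1-\mu}),\qquad |F(x^k)-F(x^*)|\le E_{k-1}/(1-C).
$$

By (3.9), there is $\kappa>0$ with $E_{k-1}-E_{k+1}\ge\kappa E_{k-1}^{2\mu}$ for all large $k$. If $\mu=1/2$, this is geometric decay. If $\mu>1/2$, convexity of $t^{1-2\mu}$ gives $E_{k+1}^{1-2\mu}-E_{k-1}^{1-2\mu}\ge(2\mu-1)\kappa$. Hence $E_k=O(k^{-1/(2\mu-1)})$. ∎

### 3.2. Convergence of Plug-and-Play iBPLM

The PnP-iBPLM algorithm of [1] replaces the proximal map in block $i$ by a denoiser $\mathcal D_i=I-\nabla g_i$. Here $g_i:\mathbb R^{n_i}\to\mathbb R$ has an $L$-Lipschitz gradient with $L<1$. By the contraction principle, $\mathcal D_i$ is a bijection with a Lipschitz inverse. Thus

$$
\phi_i(\mathcal D_i(z)):=g_i(z)-\tfrac12\|\nabla g_i(z)\|^2
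$$

defines a continuous function $\phi_i$. The identity $\mathcal D_i=\operatorname{Prox}_{\phi_i}$ is known [16], and we include its verification.

**Corollary 3.12.** *Run PnP-iBPLM with step sizes $\gamma_i^k=\gamma_i$, and define $F$ by (1.1) with $\theta_i=\phi_i/\gamma_i$. Then all results of section 3.1 apply. In particular, under Assumptions 3.4 and 3.6, if $F$ is a KL function and the iterates are bounded, they converge to a critical point of $F$.*

*Proof.* For $u=\mathcal D_i(z)$ and any $x$,

$$
\phi_i(u)+\tfrac12\|u-x\|^2=g_i(z)+\langle\nabla g_i(z),x-z\rangle+\tfrac12\|x-z\|^2\ge g_i(x)+\tfrac{1-L}2\|x-z\|^2,
$$

with equality at $z=x$. So the unique minimiser over $u$ is $\mathcal D_i(x)$. Hence $\mathcal D_i=\operatorname{Prox}_{\gamma_i\theta_i}$, and the iteration is Algorithm 1. ∎

The identification $\theta_i=\phi_i$ made in [1] corresponds to $\gamma_i=1$. Example 4.3 shows that the step sizes cannot vary freely when the denoiser is fixed.

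## 4. Examples

The following computations are exact. They are not used in the proofs.

### 4.1. iBPLM

**Example 4.1 (the coefficient $\delta_i^k$).** Let $h(x)=\frac12(x_1+x_2)^2$ on $\mathbb R^2$. Let $\theta_1$ and $\theta_2$ be the indicator functions of $\{\pm1\}$ and $\{\pm2\}$. The domain of $F$ is finite, so $F$ is a KL function. Take $w_{21}=1$, no inertia, $(\gamma_1,\gamma_2)=(2/5,4/5)$, and $L_1=L_2=\Lambda=1$.

The formulae of [1] give $\xi_i=0$ and $(\delta_1,\delta_2)=(1/2,1/4)$. All its parameter conditions then hold with $\underline l=1/8$ and $\bar l=C=1/4$. However, the gradient step from $x^0=(1,2)$ is $(-1/5,-2/5)$, which projects to $-x^0$. By symmetry, $x^k=(-1)^kx^0$, and $F(x^k)$ is constant. So (1.2) fails and the sequence does not converge.

With the coefficients of [1], inequality (1.2) must therefore be kept as a hypothesis. Formula (3.4) gives $\delta_2=-3/4$ and excludes these step sizes.

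**Example 4.2 (exponent zero).** The rate statement in [1] asserts finite termination when $\vartheta=0$. Inertia can prevent this. Let $p=1$, $h=0$, $\theta_1(x)=\max\{x,0\}$, $\gamma=1$, $\alpha=1/4$ and $x^0=1$. The KL property holds with $\varphi(t)=t$, and (3.4) gives $\xi=1/4$ and $\delta=3/4$. Yet $d^k=-4^{1-k}\ne0$ for all $k\ge1$. The convergence is linear, as in Corollary 3.11.

### 4.2. PnP-iBPLM

**Example 4.3 (varying step sizes).** Let $p=1$, $h(x)=\frac12(x-1)^2$, $g_1(x)=x^2/4$ and $\alpha=0$. Let $\gamma^k$ alternate between $1/2$ and $1/4$. The numbers in (3.4) are $\xi^k=0$ and $\delta^k\in\{1,3\}$, and the iterates

$$
x^{k+1}=\tfrac12\big((1-\gamma^k)x^k+\gamma^k\big)
$$

are bounded. A limit would have to equal $\gamma/(1+\gamma)$ for both values of $\gamma$, so none exists.

## 5. Conclusion

Global convergence of iBPLM follows from three bounds on the two-step energy decrement, namely (3.6) and (3.7). Either this decrement is comparable to the remaining energy, or the objective gap is, and then the KL inequality applies. Both cases lead to the same telescoping estimate. The energy is used only as a sequence of numbers, so its weights may change at every iteration. This is why the condition $C<\underline l/\bar l$ is unnecessary.
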